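\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Vbar}{\overline{\mathcal{V}}_{\lambda}}
\newcommand{\Xl}{X_{\mathrm{LAG}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Hess}{Hess}

\title{Existence and uniqueness of maximum likelihood estimates for minimal state-space Vector Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
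\maketitle

\begin{abstract}
Nguyen (2019) reduced maximum likelihood for the model $y_t=\sum_{i=1}^pHF^{i-1}Gx_{t-i}+\epsilon_t$, with $F$ a given nilpotent Jordan matrix, to minimizing a determinant ratio in $G$. That work left open whether the minimum is attained and whether there are several local minima, and it did not guarantee that the fitted realization is minimal. We show that for every Jordan structure, almost surely and in finite samples, the minimum is attained and the minimizer is unique up to the centralizer of $F$. Every local minimizer is nondegenerate modulo the centralizer and gives a minimal realization. The data need only have a density, and lagged responses are allowed as regressors. With $k$ responses and $m$ regressors, $mp+k$ observations suffice in the exogenous case, which is sharp, and $mp+k+p$ suffice in general. We also determine which structures have spurious local minima. There are none if the only constraint is on the rank of the last lag coefficient. Every other structure has them on an open set of correctly specified models, for all large samples. Already with two lags there can be $2^{\lfloor\min(k,m)/2\rfloor}$ local minima.
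\end{abstract}

\section{Introduction}
A Vector Autoregressive model with exogenous variables (VARX) is a regression
\begin{equation}\label{eq:model}
y_t=\Phi_1x_{t-1}+\cdots+\Phi_px_{t-p}+\epsilon_t,\qquad y_t\in\R^k,\quad x_t\in\R^m,
\end{equation}
in which $x_t$ may share components with $y_t$. By a theorem of Kalman, the coefficients have a minimal realization
$$\Phi_i=HF^{i-1}G$$
with $F$ a nilpotent Jordan matrix. Prescribing $F$ reduces the number of parameters. For $p=1$ it prescribes the rank of $\Phi_1$.

The main theorem of Nguyen (2019) eliminates $H$ and the noise covariance from the Gaussian likelihood. What remains is to minimize
\begin{equation}\label{eq:ratio}
\cR(G)=\frac{\det(\kappa(G)A\kappa(G)')}{\det(\kappa(G)B\kappa(G)')},\qquad \kappa(G)=[F^{p-1}G,\dots,FG,G],
\end{equation}
where $A$ and $B$ are sample moment matrices. For $p=1$ this is an eigenvalue problem. For $p>1$ the search space is in general not compact, even after normalizing $G$, so the reduction does not show that an estimate exists. Section 10.4 of that paper asks whether the minimum can lie at infinity and whether there can be several local minima. Section 10.2 notes that the fitted $H$ might fail Kalman's rank condition. We settle these three points. Table \ref{tab:main} sets our results beside the classical ones.

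\begin{table}[ht]
\centering
\begin{tabular}{|p{4.2cm}|p{3.6cm}|p{5.6cm}|}
\hline
Concept & Reduced rank, $p=1$ & Jordan structure, any $p$\\ \hline\hline
Structure & rank $d$ & block sizes $\lambda=(\lambda_1,\dots,\lambda_h)$, $h=\min(k,m)$\\
Coefficients & matrix over $\R$ & matrix over $\R[z]/(z^p)$\\
Limits of the model & smaller ranks & types $\mu\preceq\lambda$\\
Minimum of $\cR$ attained & always & almost surely, in general not always\\
Fit unique and minimal & almost surely & almost surely\\
Spurious local minima & none & possible exactly when $\lambda_h\le p-2$\\ \hline
\end{tabular}
\caption{Reduced-rank regression and the general case.}\label{tab:main}
\end{table}

Our contributions are the following.
\begin{itemize}
\item Almost surely the maximum likelihood estimate exists, is unique and has exactly the prescribed Jordan structure. The Hessian there is singular only along the symmetries of $\cR$ (Theorem \ref{th:main}). We assume neither stationarity nor a correct model.
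\item The required sample size is optimal for exogenous regressors and within $p$ of optimal in all cases (Proposition \ref{prop:sharp}).
\item We classify the structures with spurious local minima and give an exponential lower bound on their number (Theorem \ref{th:local}).
\end{itemize}

The case $p=1$ goes back to Anderson (1951); see Velu, Reinsel and Wichern (1986) for time series. The closest general existence result we know is that of Qi, Micha{\l}ek and Lim (2020): a best approximation from an irreducible \emph{complex} variety almost always avoids a given proper subvariety. This is false over $\R$, where best low-rank tensor approximations can fail to exist on open sets (de Silva and Lim 2008). Existence, full degree and generic properties of $L^2$ rational approximants with free poles were studied by Baratchart (1986). The proof of uniqueness by differentiating in the data follows Friedland and Stawiska (2013) and Cox (2020). Generic nondegeneracy under free linear perturbations of a semialgebraic problem is treated by Drusvyatskiy, Ioffe and Lewis (2016). Invariant subspaces of a fixed Jordan type were studied by Shayman (1982), and the closure order in Section \ref{sec:alg} is, over $\mathbb{C}$, in Docampo (2013).

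Two obstacles separate these results from ours. Our model is real, so its boundary could attract the estimate. Also, the moment matrix of an autoregression is nearly block Toeplitz, so it cannot be perturbed freely. We deal with the first in Section \ref{sec:alg} and with the second in Section \ref{sec:pert}.

\section{Review of the minimal realization and its likelihood}
Let $h=\min(k,m)$. A \emph{structure} is a nilpotent upper triangular Jordan matrix $F$ with $\mathfrak l\le h$ blocks, the largest of size $p$. We list the block sizes, padded with zeros, as
$$\lambda=(\lambda_1,\dots,\lambda_h),\qquad p=\lambda_1\ge\cdots\ge\lambda_h\ge0,\qquad n=\textstyle\sum\lambda_i .$$
So $H$ is $k\times n$ and $G$ is $n\times m$. Let $G_{:,0}$ consist of the rows of $G$ at the last position of each block, and $H_{:,0}$ of the columns of $H$ at the first position of each block. With $\Phi=[\Phi_p,\dots,\Phi_1]$, a realization reads $\Phi=H\kappa(G)$.

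\begin{proposition}[Kalman 1963, 1965]\label{prop:kalman}
Every $\Phi$ has a minimal realization, and in it $F^p=0$. A realization of dimension $n$ is minimal if and only if $\kappa(G)$ and the stacked matrix $(HF^i)_{i\ge0}$ have rank $n$. For a Jordan matrix with $\mathfrak l$ blocks, this holds if and only if $G_{:,0}$ and $H_{:,0}$ have rank $\mathfrak l$. Any two minimal realizations of $\Phi$ are related by $(H,F,G)\mapsto(HS^{-1},SFS^{-1},SG)$.
\end{proposition}

Let $\cG$ be the open set of $G$ with $\rank G_{:,0}=\mathfrak l$, and $\cS$ the group of invertible matrices commuting with $F$. We call $\cS G$ the \emph{class} of $G$.

Given $T$ observations, put $Y=[y_1,\dots,y_T]$, $L^iX=[x_{1-i},\dots,x_{T-i}]$ and
$$\Xl=\begin{bmatrix}L^pX\\ \vdots\\ LX\end{bmatrix},\qquad Z=\begin{bmatrix}Y\\ \Xl\end{bmatrix},\qquad M=ZZ'=\begin{bmatrix}M_{yy}&M_{yx}\\M_{xy}&M_{xx}\end{bmatrix}.$$
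Suppose $M$ is positive definite. Maximizing the Gaussian likelihood, conditional on the initial values, amounts to minimizing
$$\ell(\Phi)=\ell(\Phi;M)=\log\det\Sigma,\qquad \Sigma=\Sigma(\Phi;M)=[I,-\Phi]M[I,-\Phi]'.$$
The estimated noise covariance is $\Sigma/T$. For the inner product $\langle\Delta,\Gamma\rangle=\Tr(\Delta\Gamma')$, the gradient of $\ell$ is $-2\Gamma$, where
$$\Gamma=\Gamma(\Phi;M)=\Sigma^{-1}(M_{yx}-\Phi M_{xx}).$$
We call $\Gamma$ the \emph{score}. In \eqref{eq:ratio}, $B=M_{xx}$ and $A=M_{xx}-M_{xy}M_{yy}^{-1}M_{yx}$.

\begin{proposition}[Nguyen 2019, Theorem 1 and Section 7]\label{prop:nguyen}
For $G\in\cG$, the matrix $\kappa(G)$ has rank $n$, and $\ell(H\kappa(G))$ is minimized at
$$H(G)=M_{yx}\kappa(G)'\big(\kappa(G)M_{xx}\kappa(G)'\big)^{-1}.$$
With $\Phi(G)=H(G)\kappa(G)$ we have $\ell(\Phi(G))=\log\det M_{yy}+\log\cR(G)$. Both $\Phi(G)$ and $\cR(G)$ depend only on the class of $G$.
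\end{proposition}

Let the first $q$ components of $x_t$ be the first $q$ components of $y_t$, and let the others be exogenous. A pure VAR has $q=k=m$. Our assumption on the data is the following.

\medskip\noindent\textbf{Assumption (D).} One of these two conditions holds.
\begin{itemize}
\item $q=0$, $T\ge mp+k$, the matrix $\Xl$ has full row rank, and $Y$ has a density conditionally on $\Xl$.
\item $q\ge1$, $T\ge mp+\max(k,q+p)$, and conditionally on $y_{1-p},\dots,y_0$ the other distinct observations in $Z$ have a joint density.
\end{itemize}

\section{Escape to infinity for VAR(2)}
Take $k=m=p=2$ and $\lambda=(2,0)$. For $t\ne0$, the matrices
$$H=\begin{bmatrix}t&0\\0&1\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}t^{-1}&0\\0&1\end{bmatrix}$$
form a minimal realization of $\Phi_1=I$, $\Phi_2=tF$. This $G$ is in the orthogonal normal form of Nguyen (2019), and it diverges as $t\to0$. The coefficients converge to a VAR(1) model, whose block sizes are $(1,1)$. So the model is not closed.

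However, $t$ can take either sign. If the limit point minimizes $\ell$ on the closure of the model, the derivative in $t$ must vanish there. The four normal equations of the VAR(1) fit already determine $\Phi_1$, so this is one equation too many. We will show that every boundary point of every structure lies on such a line, and that the extra equation almost surely fails.

\section{Jordan structures and their limits}\label{sec:alg}
Let $\cO=\R[z]/(z^p)$. We identify a matrix $\Phi=[\Phi_p,\dots,\Phi_1]$, with any number of rows, with
$$\Phi(z)=\Phi_p+\Phi_{p-1}z+\cdots+\Phi_1z^{p-1}.$$
Products with matrices over $\cO$ are taken in $\cO$. Transposes and inner products always refer to the real matrices. Multiplication by $z$ shifts the lags, $(z\Phi)_j=\Phi_{j+1}$, and
\begin{equation}\label{eq:shift}
z\,\kappa(G)=F\kappa(G).
\end{equation}

Let $W(\Phi)\subset\cO^m$ be the submodule generated by the rows of $\Phi$. By the Smith normal form, every $\Phi\in\cO^{k\times m}$ can be written as
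$$\Phi=a\,\diag(z^{p-\mu_1},\dots,z^{p-\mu_h})\,g,\qquad a\in GL_k(\cO),\ g\in GL_m(\cO),$$
for a unique $\mu$ with $p\ge\mu_1\ge\dots\ge\mu_h\ge0$. The middle factor is $k\times m$. We call $\mu$ the \emph{type} of $\Phi$, and put $\mu_i=0$ for $i>h$. It is the Jordan type of $z$ acting on $W(\Phi)$.

For a minimal realization, \eqref{eq:shift} shows that $W(\Phi)$ is spanned by the rows of the matrices $HF^i\kappa(G)$. So it is the row space of $\kappa(G)$, and $z$ acts on it as $F$. Hence, if $\cV_\mu$ denotes the set of matrices of type $\mu$, the model with structure $\lambda$ is $\cV_\lambda$.

Each $\cV_\mu$ is an orbit of $GL_k(\cO)\times GL_m(\cO)$. It is therefore a smooth semialgebraic submanifold, and the orbit map is a submersion onto it. Its tangent space at $\Phi$ is
$$\cT_\Phi=\{a\Phi+\Phi b: a\in\cO^{k\times k},\ b\in\cO^{m\times m}\}.$$
Write $\mu\preceq\lambda$ if $\sum_{i\le j}\mu_i\le\sum_{i\le j}\lambda_i$ for all $j$. The totals need not be equal. Let $E_{ij}$ denote a matrix unit.

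\begin{proposition}\label{prop:closure}
The closure of the model is $\Vbar=\bigcup_{\mu\preceq\lambda}\cV_\mu$. For each $\Phi\in\Vbar\setminus\cV_\lambda$ there is $\Delta\notin\cT_\Phi$ such that $\Phi+t\Delta\in\Vbar$ for all $t\in\R$.
\end{proposition}
\begin{proof}
Regard a matrix $\Phi(z)$ of type $\mu$ as a matrix over $\R[[z]]$. Its Smith exponents $s_i$ satisfy $\min(s_i,p)=p-\mu_i$. So on $\cV_\lambda$ all $j\times j$ minors vanish to order at least $\sum_{i\le j}(p-\lambda_i)$, and this persists on $\Vbar$. If $\Phi\in\Vbar$ has type $\mu$ and $\mu_j>0$, the least order of such a minor is $\sum_{i\le j}(p-\mu_i)$. This gives the $j$-th inequality of $\mu\preceq\lambda$. The inequalities with $\mu_j=0$ follow from the earlier ones.

Now let $\mu\preceq\lambda$, $\mu\neq\lambda$. By the group action we may take $\Phi=\diag(z^{p-\mu_i})$. Let $i$ be the first index with $\mu_i\ne\lambda_i$. Then $\mu_i<\lambda_i$, and $\mu_{i-1}>\mu_i$ if $i>1$. We define $j$ and $\nu$ as follows.
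\begin{itemize}
\item If the partial sum inequalities are strict at all indices $\ge i$, put $j=i$. Obtain $\nu$ from $\mu$ by adding $1$ to $\mu_i$.
\item Otherwise let $j>i$ be the first later index with equality. Obtain $\nu$ by adding $1$ to $\mu_i$ and subtracting $1$ from $\mu_j$. Here $\mu_j>\lambda_j\ge\lambda_{j+1}\ge\mu_{j+1}$.
\end{itemize}
In both cases $\nu$ is a type, $\nu\ne\mu$, and $\mu\preceq\nu\preceq\lambda$.

Put $\Delta=z^{p-\mu_i-1}E_{ij}$. For $t\ne0$, the matrix $\Phi+t\Delta$ has type $\nu$. This is clear if $j=i$. If $j>i$, it holds because
$$\begin{bmatrix}z^{\alpha}&tz^{\alpha-1}\\0&z^{\beta}\end{bmatrix},\qquad 1\le\alpha\le\beta\le p-1,$$
has Smith exponents $\alpha-1$ and $\beta+1$. Thus $\cV_\mu$ lies in the closure of $\cV_\nu$. By downward induction along $\preceq$, both orbits lie in $\Vbar$, and so does the line. Finally, the $(i,j)$ entry of every element of $\cT_\Phi$ is divisible by $z^{p-\mu_i}$, so $\Delta\notin\cT_\Phi$.
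\end{proof}

In particular $\cV_\lambda$ is open in $\Vbar$.

We next describe the normal space $\cN_\Phi=\cT_\Phi^\perp$. For $\Gamma=[\Gamma_p,\dots,\Gamma_1]$, put $\Gamma^\sharp=\sum_j\Gamma_j'z^{j-1}\in\cO^{m\times k}$. Then $\langle\Delta,\Gamma\rangle$ is the coefficient of $z^{p-1}$ in $\Tr(\Delta\Gamma^\sharp)$. It follows that the rows of $\Gamma$ are orthogonal to a submodule $W$ exactly when $W\Gamma^\sharp=0$, and that
$$\cN_\Phi=\{\Gamma:\Phi\Gamma^\sharp=0,\ \Gamma^\sharp\Phi=0\}.$$
Call $\Gamma\in\cN_\Phi$ \emph{exceptional} at $\Phi$ if one of the following holds.
\begin{itemize}
\item[(E1)] $\Phi\in\Vbar\setminus\cV_\lambda$, and $\langle\Delta,\Gamma\rangle=0$ whenever $\Phi+\R\Delta\subset\Vbar$.
\item[(E2)] There is a submodule $W\supsetneq W(\Phi)$ with at most $h$ generators such that $W\Gamma^\sharp=0$, and $Wb\Gamma^\sharp=0$ for every $b\in\cO^{m\times m}$ with $\Phi b=0$.
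\end{itemize}
The first condition will arise from a minimum at infinity, the second from a fitted realization that is not minimal. Both are semialgebraic conditions on $(\Phi,\Gamma)$.

\begin{proposition}\label{prop:exc}
For every $\Phi$, the exceptional elements are nowhere dense in $\cN_\Phi$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:closure}, the set defined by (E1) is empty or a proper subspace of $\cN_\Phi$. The set defined by (E2) is semialgebraic, so it suffices to show that it has empty interior.

Condition (E2) is invariant under $(\Phi,\Gamma^\sharp,W)\mapsto(a\Phi g,\ g^{-1}\Gamma^\sharp a^{-1},\ Wg)$. So we take $\Phi=\diag(z^{p-\mu_i})$, and let $l$ be the number of positive $\mu_i$. Then $\Gamma\in\cN_\Phi$ means that
$$\Gamma^\sharp_{ij}\in z^{\max(\mu_i,\mu_j)}\cO\qquad(i\le m,\ j\le k).$$
Add $t\diag(z^{\mu_1},\dots,z^{\mu_h})$ to such a $\Gamma^\sharp$. The result stays in the normal space, and for all but finitely many $t$ it has two properties:
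\begin{itemize}
\item its leading $l\times l$ block is $\diag(z^{\mu_1},\dots,z^{\mu_l})\,C$ with $C\in GL_l(\cO)$;
\item if $l<h$, its $(l+1,l+1)$ entry is a unit.
\end{itemize}
We show that these properties exclude (E2).

Suppose $W$ is as in (E2). Since $z$ is nilpotent, there is $w\in W\setminus W(\Phi)$ with $zw\in W(\Phi)$. Write $w=w^1+w^2$, with $w^1$ supported on the first $l$ coordinates and $w^2$ on the others. Then $zw^2=0$. There are three cases.
\begin{itemize}
\item If $l<h$, take $b=E_{j,l+1}$ with $j>l$. We get $w_j\Gamma^\sharp_{l+1,l+1}=0$, so $w^2=0$.
\item If $l=m$, then $w^2=0$ trivially.
\item If $l=k<m$, every entry of $\Gamma^\sharp$ is divisible by $z$, so $w^2\Gamma^\sharp=0$.
\end{itemize}
In all cases $w^1\Gamma^\sharp=0$. Since $C$ is invertible, $z^{\mu_i}w_i=0$ for $i\le l$, that is, $w^1\in W(\Phi)$. Hence $w^2$ is a nonzero element of $W$, and we are in the third case, with $l=h$. The kernel of $z$ on $W$ then contains $w^2$ and $z^{p-1}$ times each of the first $h$ unit vectors. But this kernel has dimension $\dim W/zW\le h$, a contradiction.
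\end{proof}

\section{Perturbations of the sample moments}\label{sec:pert}
We need perturbations of $M$ that a time series can produce. Let $J$ be the $m\times k$ matrix with $I_q$ in its upper left corner and zeros elsewhere. For $\Theta=[\Theta_p,\dots,\Theta_1]\in\R^{k\times mp}$, let $\Lambda(\Theta)$ be the $mp\times mp$ matrix whose block at lags $(i,i+j)$ is $J\Theta_j$ for $j\ge1$, and whose other blocks vanish. Put
$$D(\Theta)=\begin{bmatrix}0&\Theta\\ \Theta'&\Lambda(\Theta)+\Lambda(\Theta)'\end{bmatrix}.$$
Adding $D(\Theta)$ to $M$ changes the cross moment of $y_t$ and $x_{t-j}$ by $\Theta_j$. It makes the same change wherever a lagged copy of that moment occurs in $M_{xx}$. The next proposition is proved in the appendix.

\begin{proposition}\label{prop:sample}
Under (D), $M$ is almost surely positive definite. Let $\mathcal B$ be a Borel set of symmetric matrices such that $\{\Theta:M_0+D(\Theta)\in\mathcal B\}$ is Lebesgue null for every symmetric $M_0$. Then $M\notin\mathcal B$ almost surely.
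\end{proposition}

Let $\cL_\Phi=\{a\Phi:a\in\cO^{k\times k}\}$ be the space of $k$-row matrices with rows in $W(\Phi)$. We have $\cL_\Phi\subset\cT_\Phi$ and $\cN_\Phi\subset\cL_\Phi^\perp$. The perturbations $D(\Theta)$ move the score freely within $\cL_\Phi^\perp$, whatever the roots of the autoregression.

\begin{proposition}\label{prop:pert}
Fix $\Phi$ and a positive definite $M$.
\begin{enumerate}
\item There is a linear automorphism $K$ of $\cL_\Phi^\perp$ such that
$$\Gamma(\Phi;M+D(\Theta))=\Gamma(\Phi;M)+K\Theta\qquad\text{for }\Theta\in\cL_\Phi^\perp.$$
\item The rows of the gradient of $\Theta\mapsto\ell(\Phi;M+D(\Theta))$ at $0$, taken over all $\Theta$, generate the module $W(\Phi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For any $\Xi\in\R^{k\times mp}$, the block of $\Lambda(\Theta)\Xi'$ at lag $i$ is
\begin{equation}\label{eq:Lam}
\textstyle\sum_jJ\Theta_j\Xi_{i+j}'=J\Theta\,(z^i\Xi)'.
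\end{equation}
Define $U\Theta=\Theta-\Phi\Lambda(\Theta)$. By \eqref{eq:Lam}, the adjoint of $U$ is
$$U^*\Xi=a\,\Xi,\qquad a=I-\sum_{i\ge1}(\Phi_iJ)'z^i\in GL_k(\cO).$$
So $U^*$ is invertible and maps $\cL_\Phi$ onto itself. Hence $U$ maps $\cL_\Phi^\perp$ onto itself. Direct expansion gives
\begin{equation}\label{eq:Sig}
\Sigma(\Phi;M+D(\Theta))=\Sigma-(U\Theta)\Phi'-\Phi(U\Theta)'.
\end{equation}
The gradient in part 2 is therefore $-2U^*(\Sigma^{-1}\Phi)=-2a\Sigma^{-1}\Phi$, and its rows generate $W(\Phi)$.

Let $\Theta\in\cL_\Phi^\perp$. Then $(U\Theta)\Phi'=0$, so $\Sigma$ is unchanged by \eqref{eq:Sig}. Also $\Lambda(\Theta)\Phi'=0$ by \eqref{eq:Lam}. Hence $M_{yx}-\Phi M_{xx}$ changes by $\Theta-\Phi\Lambda(\Theta)-\Phi\Lambda(\Theta)'=U\Theta$. Part 1 follows with $K\Theta=\Sigma^{-1}U\Theta$.
\end{proof}

Call $\Phi$ \emph{critical} if it is a critical point of $\ell$ on its own orbit $\cV_\mu$, that is, if $\Gamma(\Phi;M)\in\cN_\Phi$. Call it \emph{nondegenerate} if the Hessian of $\ell$ on that orbit is nonsingular there.

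A critical $\Phi$ satisfies the normal equations $(M_{yx}-\Phi M_{xx})w'=0$ for $w\in W(\Phi)$. Thus
\begin{equation}\label{eq:ls}
\Sigma(\Phi+\Delta;M)=\Sigma(\Phi;M)+\Delta M_{xx}\Delta'\qquad(\Delta\in\cL_\Phi).
\end{equation}
This has two consequences. First, $\Phi$ is the only minimizer of $\ell$ on $\cL_\Phi$, so a critical point is determined by its module $W(\Phi)$. Second, the Hessian is positive definite on $\cL_\Phi$. Here we use that a neighborhood of $\Phi$ in $\cL_\Phi$ lies in $GL_k(\cO)\Phi\subset\cV_\mu$.

\begin{proposition}\label{prop:generic}
Under (D), the following hold almost surely.
\begin{enumerate}
\item All critical points are nondegenerate, and there are finitely many.
\item No critical point has an exceptional score.
\item Distinct critical points have distinct values of $\ell$.
\end{enumerate}
\end{proposition}
\begin{proof}
On each orbit, nondegenerate critical points form a discrete semialgebraic set, so finiteness follows from nondegeneracy. Let $\mathcal B$ be the set of positive definite $M$ for which one of the statements fails. Replacing $\ell$ by the polynomial $\det\Sigma$ shows that $\mathcal B$ is semialgebraic. We verify the hypothesis of Proposition \ref{prop:sample}.

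Suppose it fails. A semialgebraic set of positive measure has an interior point. So one fixed statement fails on an open set of $\Theta$, with offending critical points of fixed types. These points can be chosen as semialgebraic functions of $\Theta$, and such functions are $C^1$ on a dense open set (van den Dries 1998, Chapters 6 and 7). After moving the origin, we have for all small $\Theta$ a $C^1$ branch $\Phi_\Theta\in\cV_\mu$ of offending critical points for $M+D(\Theta)$. For statement 3 we have two branches. Write $\Phi$ for the point of the branch at $\Theta=0$.

Differentiate the critical point equation, in a chart of $\cV_\mu$, along $\Theta\in\cL_\Phi^\perp$. By Proposition \ref{prop:pert}, the derivative $\dot\Phi$ of the branch satisfies
$$\Hess\ell(\dot\Phi,\Delta)=2\langle K\Theta,\Delta\rangle\qquad\text{for all }\Delta\in\cT_\Phi .$$
If $\Delta$ is in the kernel of the Hessian, it is orthogonal to $K\cL_\Phi^\perp=\cL_\Phi^\perp$. So $\Delta\in\cL_\Phi$, and \eqref{eq:ls} gives $\Delta=0$. Thus $\Phi$ is nondegenerate on any such branch. In particular the failing statement is not 1.

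By the implicit function theorem, $\Phi_\Theta$ is the only critical point near $\Phi$ in $\cV_\mu$ when $\Theta$ is small. For $\Theta\in K^{-1}\cN_\Phi$, the score at $\Phi$ is $\Gamma(\Phi;M)+K\Theta\in\cN_\Phi$. So $\Phi$ stays critical, and $\Phi_\Theta=\Phi$ for small such $\Theta$. These scores fill an open subset of $\cN_\Phi$. By Proposition \ref{prop:exc} they are not all exceptional, so the failing statement is not 2.

Finally, suppose two branches $\Phi_\Theta\neq\tilde\Phi_\Theta$ have equal values. Differentiate this equality at $\Theta=0$. The derivatives of the branches contribute nothing, since both points are critical. So the gradients in part 2 of Proposition \ref{prop:pert} agree, and $W(\Phi)=W(\tilde\Phi)$. By \eqref{eq:ls}, $\Phi=\tilde\Phi$, a contradiction.
\end{proof}

\section{The maximum likelihood estimate}
We can now return to the determinant ratio.

\begin{theorem}\label{th:main}
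Assume (D). With probability one, the following hold for every structure $\lambda$.
\begin{enumerate}
\item $\cR$ attains its infimum on $\cG$, and the minimizers form a single class $\cS\hat G$.
\item At every local minimizer $G$ of $\cR$, the matrix $H(G)_{:,0}$ has full column rank. So $(H(G),F,G)$ is a minimal realization.
\item At every local minimizer $G$, the Hessian of $\log\cR$ is positive semidefinite, and its kernel is exactly $\{QG:QF=FQ\}$.
\item The map $G\mapsto\Phi(G)$ is a bijection from the classes of local minimizers of $\cR$ to the local minimizers of $\ell$ on $\Vbar$. These are finite in number, lie in $\cV_\lambda$, and have distinct values.
\end{enumerate}
In particular, the maximum likelihood estimates of $\Phi$ and of the noise covariance exist and are unique.
\end{theorem}
\begin{proof}
There are finitely many structures, so we fix one. Let $M$ be positive definite and satisfy the conclusions of Proposition \ref{prop:generic}.

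\emph{Minimizers on the closure.} If $M\ge\varepsilon I$, then $\Sigma\ge\varepsilon(I+\Phi\Phi')$. So $\ell\to\infty$ as $\|\Phi\|\to\infty$, and $\ell$ attains its minimum on $\Vbar$. A local minimizer $\Phi$ on $\Vbar$ is critical, since its orbit lies in $\Vbar$. Its score is orthogonal to the direction of every line in $\Vbar$ through $\Phi$. Since (E1) fails, $\Phi\in\cV_\lambda$. By Proposition \ref{prop:generic}, the local minimizers are nondegenerate, finite in number, and have distinct values.

\emph{From $\ell$ to $\cR$.} Matrices $H$ with $\rank H_{:,0}=\mathfrak l$ are dense. So $G\mapsto\Phi(G)$ maps $\cG$ continuously into $\Vbar$. Let $\Phi$ be a local minimizer on $\Vbar$, with minimal realization $\Phi=H\kappa(G)$. By \eqref{eq:ls}, $H=H(G)$. By continuity and Proposition \ref{prop:nguyen}, $G$ is a local minimizer of $\cR$. It is global if $\Phi$ is.

\emph{From $\cR$ to $\ell$.} Let $G$ be a local minimizer of $\cR$. Put $\Phi=\Phi(G)$, let $\Gamma$ be its score, and let $W$ be the row space of $\kappa(G)$. By \eqref{eq:shift}, $W$ is a submodule with $\mathfrak l\le h$ generators, and it contains $W(\Phi)$. For $g=\sum g_iz^i$, \eqref{eq:shift} also gives
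$$\kappa(G)g=\kappa(G^g),\qquad G^g=\textstyle\sum_iF^iGg_i .$$
If $g$ is near $I$, then $G^g$ is near $G$. Hence, for such $g$,
\begin{equation}\label{eq:loc}
\ell(\tilde\Phi)\ge\ell(\Phi(G^g))\ge\ell(\Phi)\quad\text{for every $\tilde\Phi$ with rows in $Wg$.}
\end{equation}
Take $\tilde\Phi=a\Phi g$. Since the orbit map is open, $\Phi$ is a local minimizer on its own orbit. In particular it is critical.

Next let $\Phi b=0$ and $g=I+tb$ with $t$ small. Then $\Phi=\Phi g$ has rows in $Wg$, and by \eqref{eq:loc} it minimizes $\ell$ on the linear space of such matrices. Therefore $W(I+tb)\Gamma^\sharp=0$ for all small $t$, which gives $W\Gamma^\sharp=0$ and $Wb\Gamma^\sharp=0$. Since (E2) fails, $W=W(\Phi)$.

So $\Phi$ has type $\lambda$, and its realization $(H(G),F,G)$ of dimension $n$ is minimal. This proves statement 2. As $\cV_\lambda$ is open in $\Vbar$, the point $\Phi$ is a local minimizer on $\Vbar$. By Proposition \ref{prop:kalman} it determines the class of $G$. Statements 4 and 1 follow.

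\emph{The Hessian.} On minimal pairs, $\pi(H,G)=H\kappa(G)$ is a submersion onto $\cV_\lambda$, because
$$\pi\Big(\sum_ia_iHF^i,\ G^g\Big)=a\,\pi(H,G)\,g\qquad\text{for }a=\sum_i a_iz^i.$$
Its fibers are the sets $\{(HS^{-1},SG):S\in\cS\}$. So $\ker d\pi=\{(-HQ,QG):QF=FQ\}$. At a local minimizer $G$, for a direction $\dot G$,
$$\Hess\log\cR(\dot G,\dot G)=\Hess\ell(\dot\Phi,\dot\Phi),\qquad\dot\Phi=d\pi\big(dH(\dot G),\dot G\big).$$
The form on the right is positive definite on $\cT_\Phi$. So the left side is nonnegative, and it vanishes only if $\dot G=QG$ with $QF=FQ$. It does vanish in those directions, since $\Phi(G)$ is constant on classes.
\end{proof}

The sample size cannot be lowered below $mp+k$.

\begin{proposition}\label{prop:sharp}
If $T<mp+k$ and $\rank\Xl=\min(T,mp)$, the likelihood is unbounded for every structure.
\end{proposition}
\begin{proof}
The row space of $\Xl$ has codimension less than $k$ in $\R^T$. So $\alpha Y=w\Xl$ for a unit row vector $\alpha$ and some $w$. The matrix $\Phi=\alpha'w$ has a type with at most one positive entry. Since $\lambda_1=p$, it lies in $\Vbar$. Now $\alpha(Y-\Phi\Xl)=0$, so $\det\Sigma(\Phi)=0$. Hence the infimum of $\det\Sigma$ on $\cV_\lambda$ is zero.
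\end{proof}

\section{The number of local minima}
Among $\lambda_1,\dots,\lambda_h$, let $d$ entries equal $p$ and $e$ entries equal $p-1$. Put
$$c=\min(d,\ h-d-e).$$
Thus $c=0$ exactly when $\lambda_h\ge p-1$.

We say that a continuous function $f$ on $\Vbar$ \emph{has $r$ wells} if there are $r$ disjoint nonempty compact sets $\mathcal K\subset\Vbar$, each with $\min_{\mathcal K}f<\inf_{\partial\mathcal K}f$. The boundary is taken in $\Vbar$. Each well contains a local minimizer. The same sets are wells for every function that is uniformly close to $f$ on them.

We first treat Euclidean distance from a point of the model itself.

\begin{proposition}\label{prop:wells}
If $c\ge1$, there is $C\in\cV_\lambda$ such that $\|\Phi-C\|^2$ has $2^c$ wells on $\Vbar$.
\end{proposition}
\begin{proof}
Here $p\ge2$. We will choose a small $\delta>0$ and then a small $\eta>0$. Put $\Pi=\diag(\delta,\delta^2,\dots,\delta^c)$. For each $c\times c$ matrix $\sigma=\diag(\sigma_1,\dots,\sigma_c)$ with $\sigma_i=\pm1$, define
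$$\Phi^\sigma(z)=\begin{bmatrix}I+z\Pi&0&\eta\sigma&0\\0&I&0&0\\ \eta\sigma&0&\eta^2(I+z\Pi)^{-1}&0\\0&0&0&zI\end{bmatrix}.$$
The block sizes are $c,\ d-c,\ c,\ e$, and we pad with zeros to size $k\times m$. Eliminating the first block cancels the third. So $\Phi^\sigma$ has $d$ entries $p$ and $e$ entries $p-1$ in its type, and the other entries are zero. Hence $\Phi^\sigma\in\Vbar$.

Let $C=\Phi^I$. The $\Phi^\sigma$ differ only at lag $p$, and $\|\Phi^\sigma-C\|^2\le8c\eta^2$. So they all lie in
$$\cF=\{\Phi\in\Vbar:\ \Phi_j=C_j\text{ for }j<p,\ \ \|\Phi_p-C_p\|^2\le9c\eta^2\}.$$
For any $\Phi$, write $\eta u$ and $\eta v$ for the $(3,1)$ and $(1,3)$ blocks of $\Phi_p$. Let $u_{[j]}$ and $v_{[j]}$ be the leading principal minors of $u$ and $v$ of order $j$. At $\Phi^\sigma$ we have $u_{[j]}=\sigma_1\cdots\sigma_j$, so all $2^c$ sign patterns occur. We claim that no $u_{[j]}$ vanishes on $\cF$.

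Let $\Phi\in\cF$. The constants in $O(\cdot)$ below depend only on $k$ and $m$; in particular $u,v=O(1)$. The leading $d\times d$ block of $\Phi_p$ is $I+O(\eta)$, so it is invertible. The type of $\Phi$ therefore begins with $d$ entries $p$. By Proposition \ref{prop:closure} it has no further entry $p$, and at most $e$ entries $p-1$. So the Schur complement of the leading $d\times d$ block of $\Phi(z)$ is $zQ$ modulo $z^2$, with $\rank Q\le e$.

Modulo $z^2$, the leading square submatrix of $\Phi(z)$ of size $d+(c+e)$ is
$$\begin{bmatrix}P_{11}+z\Pi_1&P_{12}\\P_{21}&P_{22}+z\Pi_2\end{bmatrix},\qquad\Pi_1=\diag(\Pi,0),\quad\Pi_2=\diag(-\eta^2\Pi,I_e),$$
with $P_{12},P_{21}=O(\eta)$. The leading block of $Q$ of size $c+e$ is thus
$$\Pi_2+P_{21}P_{11}^{-1}\Pi_1P_{11}^{-1}P_{12}=\begin{bmatrix}\eta^2(u\Pi v-\Pi)+O(\eta^3)&O(\eta^2)\\O(\eta^2)&I_e+O(\eta^2)\end{bmatrix}.$$
Its rank is at most $e$, which forces $u\Pi v=\Pi+O(\eta)$. Expand the leading minor of order $j$ by the Cauchy--Binet formula. The product of the first $j$ diagonal entries of $\Pi$ is $\delta^{j(j+1)/2}$, and any other product of $j$ of them is at most $\delta$ times this. So
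$$u_{[j]}v_{[j]}=1+O(\delta)+O\big(\eta\,\delta^{-j(j+1)/2}\big).$$
For small $\delta$, and then small $\eta$, the right side exceeds $1/2$. This proves the claim.

Now put $f_\varepsilon(\Phi)=\sum_j\varepsilon^{-2(p-j)}\|\Phi_j-C_j\|^2$. As $\varepsilon\downarrow0$, the compact sets $\{\Phi\in\Vbar:f_\varepsilon\le9c\eta^2\}$ decrease to $\cF$. So for some $\varepsilon$, no $u_{[j]}$ vanishes on this set. The signs of the $u_{[j]}$ split it into $2^c$ disjoint compact pieces, each containing one $\Phi^\sigma$. On the boundary of a piece $f_\varepsilon=9c\eta^2$, while $f_\varepsilon(\Phi^\sigma)\le8c\eta^2$. So $f_\varepsilon$ has $2^c$ wells.

The substitution $z\mapsto z/\varepsilon$ preserves types, and it turns $f_\varepsilon$ into the squared distance from $C(z/\varepsilon)\in\Vbar$. Any sufficiently close point of $\cV_\lambda$ has the required property.
\end{proof}

\begin{theorem}\label{th:local}
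Fix a structure $\lambda$ and any $q$ with $0\le q\le h$.
\begin{enumerate}
\item If $c=0$ and (D) holds, then almost surely $\cR$ has exactly one class of local minimizers.
\item If $c\ge1$, there is a nonempty open subset of $\cV_\lambda$, consisting of stable models, with the following property. Let the data be the stationary solution of \eqref{eq:model} with coefficient $\Phi^0$ in this set, where $\epsilon_t$ and the exogenous series are independent standard Gaussian white noises. Then almost surely, for all large $T$, $\cR$ has at least $2^c$ classes of local minimizers, and only one class is globally minimal. At least $2^c-1$ of them have coefficients at a distance from $\Phi^0$ bounded below independently of $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c=0$. By Proposition \ref{prop:closure}, $\Vbar=\{\rank\Phi_p\le d\}$, and the argument is the classical one. At a local minimizer, $\Phi_1,\dots,\Phi_{p-1}$ take their least squares values given $\Phi_p$, and $\rank\Phi_p=d$ by Theorem \ref{th:main}. Regress $Y$ and $L^pX$ on the other lags. The row space of $\Phi_p$ then locally minimizes a one-lag ratio $\det(G\tilde AG')/\det(G\tilde BG')$, with $\tilde A,\tilde B$ positive definite. Choose coordinates with $\tilde B=I$. A critical row space is spanned by $d$ orthonormal eigenvectors of $\tilde A$, and the ratio is the product of their eigenvalues. If an omitted eigenvalue were smaller than an included one, rotating the one eigenvector toward the other would lower the ratio. So every local minimizer is global, and Theorem \ref{th:main} gives a single class.

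Let $c\ge1$. All $\Phi^0$ near zero are stable. By the ergodic theorem, almost surely and uniformly on compact sets,
$$\ell(\Phi)-k\log T\ \longrightarrow\ \ell_\infty(\Phi)=\log\det\big(I+(\Phi-\Phi^0)B_\infty(\Phi^0)(\Phi-\Phi^0)'\big).$$
Here $B_\infty(\Phi^0)$ is the stationary covariance of $(x_{t-p},\dots,x_{t-1})$. It is continuous near zero, and $B_\infty(0)=I$.

Take $C$ from Proposition \ref{prop:wells} and put $\Phi^0=\tau C$. As $\tau\downarrow0$,
$$\tau^{-2}\ell_\infty(\tau\Phi)\longrightarrow\|\Phi-C\|^2$$
uniformly on compact sets. Since $\Vbar$ is a cone, $\ell_\infty$ has $2^c$ wells for some small $\tau$. The same sets are wells for all $\Phi^0$ in a neighborhood of $\tau C$ in $\cV_\lambda$. Almost surely they are wells of $\ell$ for all large $T$.

The conclusions of Theorem \ref{th:main} hold almost surely for all large $T$ at once. So each well gives a different class of local minimizers of $\cR$, and the globally minimal class is unique. The wells are fixed disjoint compact sets, so at most one contains $\Phi^0$.
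\end{proof}

\section{Examples}
\subsection{Two lags}
For $p=2$ and $\lambda$ consisting of $\lfloor h/2\rfloor$ blocks of size two, Theorem \ref{th:local} gives $2^{\lfloor h/2\rfloor}$ local minima. For $k=m=p=2$ there are two reduced structures, both plotted in Section 9 of Nguyen (2019). The structure $(2,1)$, whose search space is a circle, has $c=0$ and a single local minimum. The structure $(2,0)$, a circle with its tangent lines, has $c=1$ and can have a spurious one.

\subsection{The exceptional data are not empty}
Let $q=0$ and $Y=\hat\Phi\Xl+V$, with $V\Xl'=0$ and $VV'=I$. Then
$$\Sigma(\Phi)=I+(\Phi-\hat\Phi)M_{xx}(\Phi-\hat\Phi)'.$$

Suppose $c\ge1$. Obtain $\mu\preceq\lambda$ by subtracting $1$ from $\lambda_d$ and adding $1$ to $\lambda_{d+e+1}$, and take $\hat\Phi\in\cV_\mu$. Then $\hat\Phi$ is the only minimizer of $\ell$ on $\Vbar$. A minimizer $G$ of $\cR$ would have $\Phi(G)=\hat\Phi$. The row space of $\kappa(G)$ would then contain $W(\hat\Phi)$, and both have dimension $n$. Their types differ, so the infimum of $\cR$ is not attained.

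Now take $k=m=p=2$, $\lambda=(2,0)$, $M_{xx}=I$, $\hat\Phi_2=I$ and $\hat\Phi_1=E_{12}$. On $\Vbar$ we have $\det\Sigma\ge1+\|\Phi-\hat\Phi\|^2\ge2$. Equality holds exactly when $\Phi_1=E_{12}$ and $\Phi_2$ is an orthogonal projection of rank one. The condition $\det\Phi(z)\equiv0$ modulo $z^2$ leaves $\Phi_2=E_{11}$ and $\Phi_2=E_{22}$. So there are exactly two maximum likelihood estimates.

\subsection{Comparing structures}
If $\mu\preceq\lambda$ and $\mu\ne\lambda$, Theorem \ref{th:main} shows that $\lambda$ almost surely has a strictly larger maximized likelihood than $\mu$. Let $p\le n\le ph$, and write $n=sp+r$ with $0\le r<p$. Every type of total size at most $n$ is $\preceq$ the type with $s$ blocks of size $p$ and one of size $r$. So the best fit with at most $p$ lags and state dimension at most $n$ almost surely has this structure, and no search over $F$ is needed.

This agrees with the simulation for $m=5$, $p=2$ in Section 9 of Nguyen (2019). For $n=6$, the block sizes $(2,1,1,1,1)$, $(2,2,1,1)$ and $(2,2,2)$ have reported criterion values $-8.3421$, $-8.7541$ and $-8.7549$.

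\section{Discussion}
\subsection{Computation}
By Theorem \ref{th:main}, the rank of $H_{:,0}$ is almost surely correct at a local minimizer. Newton's method on a slice transverse to the classes converges quadratically near it. By Theorem \ref{th:local}, convergence of a local optimizer does not certify the estimate when $c\ge1$, however large the sample.

\subsection{Remaining questions}
The sample size in (D) is optimal when $q=0$ or $k\ge q+p$. In the other cases, which include the pure VAR, we have not decided the sizes $mp+k\le T<mp+q+p$. There are at most $p$ of them. For $q\ge1$ our assumption also requires the exogenous series to have a density, which excludes dummy variables. Finally, $2^c$ is only a lower bound, and we do not know the largest possible number of local minima.

\appendix
\section{Moment matrices of a short time series}
We prove Proposition \ref{prop:sample}. We will condition on some observations and call the others \emph{free}. We then find a linear space $\cP$ of symmetric matrices, containing every $D(\Theta)$, with two properties.
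\begin{enumerate}
\item As the free observations vary, $M$ stays in one coset of $\cP$.
\item At some value of the free observations, $Z$ has full row rank and the differential $\dot Z\mapsto\dot ZZ'+Z\dot Z'$ maps onto $\cP$.
\end{enumerate}
This suffices. The map to $M$ is polynomial, so property 2 holds outside a proper algebraic set. By Fubini's theorem, $\mathcal B$ meets the coset in a null set. The preimage of a null set under a submersion is null, and the free observations have a conditional density.

If $q=0$, let the entries of $Y$ be free, and let $\cP$ consist of the symmetric matrices whose $xx$ block vanishes. Since $T\ge mp+k$, some $Y$ gives $Z$ full row rank. At this point $\dot YZ'$ is arbitrary, so both properties hold.

Let $q\ge1$, and put $N=mp+k$ and $N_1=mp+q$. Reorder the rows of $Z$ so that the lags of the $a$-th component of $x$ occupy an interval $I_a$, in increasing order of lag. These lags are $0,\dots,p$ if $a\le q$, and $1,\dots,p$ otherwise. The intervals $I_1,\dots,I_m$ partition $[1,N_1]$. The last $k-q$ rows are the responses that are not regressors.

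An observation of the $a$-th component fills the part of a diagonal $\{(i,i+s):i\in I_a\}$ that lies in columns $1,\dots,T$. Call it free if the whole diagonal lies in these columns. The entries of the last $k-q$ rows are free as well. No initial value of $y$ is free.

Let $\cP$ be the space of symmetric matrices whose blocks $I_a\times I_b$ are all Toeplitz. By construction it contains $D(\Theta)$. For $i,i+1\in I_a$ and $j,j+1\in I_b$ we have the usual displacement identity (compare Kailath, Kung and Morf 1979)
$$M_{i+1,j+1}-M_{ij}=Z_{i+1,1}Z_{j+1,1}-Z_{iT}Z_{jT}.$$
No entry on the right is free. This proves property 1.

For property 2, first let all observations that are not free be zero. Then $Z_0=[I_N\ \,0]$ is a possible value of $Z$. The differential there sends $\dot Z$ to the sum of its leading $N\times N$ block and the transpose of that block. Varying the last $k-q$ rows of $Z$ changes the last $k-q$ rows and columns of $M$ arbitrarily, and changes nothing else. So it remains to treat the leading $N_1\times N_1$ block, which we do one diagonal at a time.

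Fix $s$ with $0\le s<N_1$. Regard the entries $(i,i+s)$ of that block as a function of $i\in[1,N_1-s]$. The following functions, with all other diagonals of the upper triangle zero, are in the image of the differential.
\begin{itemize}
\item The indicator of $I_a$, for each $I_a$ that meets $[1,N_1-s]$. It comes from the diagonal $\{(i,i+s):i\in I_a\}$, which is free because $\max I_a+s\le N_1+p\le T$.
\item The indicator of $I_b-s$, whenever $\min I_b>s$. It comes from the free diagonal $\{(j,j-s):j\in I_b\}$.
\end{itemize}
Summing these gives the indicators of the tails $\{i\ge\min I_a\}$, and of the tails $\{i\ge\min I_b-s\}$ with $\min I_b>s$. The $s$-th diagonal of an element of $\cP$ is a step function that can jump only where $i=\min I_a$ or $i+s=\min I_b$. It is therefore a linear combination of these tails. Hence the differential at $Z_0$ maps onto $\cP$.

For arbitrary values of the conditioned observations, take $Z=Z_{\mathrm{fix}}+\rho Z_0$, where $Z_{\mathrm{fix}}$ carries those values. As $\rho\to\infty$, we have $Z/\rho\to Z_0$, and the differential divided by $\rho$ tends to the one just computed. It takes values in $\cP$ by property 1. So property 2 holds for large $\rho$. \qed

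\section*{Bibliography}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22.
\item Baratchart, L. (1986). Existence and generic properties of $L^2$ approximants for linear systems. \emph{IMA J. Math. Control Inform.} 3.
\item Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. \emph{Ann. Statist.} 48. arXiv:1803.02415.
\item de Silva, V. and L.-H. Lim (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30. arXiv:math/0607647.
\item Docampo, R. (2013). Arcs on determinantal varieties. \emph{Trans. Amer. Math. Soc.} 365. arXiv:1011.1930.
\item Drusvyatskiy, D., A. D. Ioffe and A. S. Lewis (2016). Generic minimizing behavior in semi-algebraic optimization. \emph{SIAM J. Optim.} 26. arXiv:1504.07694.
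\item Friedland, S. and M. Stawiska (2013). Best approximation on semi-algebraic sets and $k$-border rank approximation of symmetric tensors. arXiv:1311.1561.
\item Kailath, T., S.-Y. Kung and M. Morf (1979). Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.} 68.
\item Kalman, R. E. (1963). Mathematical description of linear dynamical systems. \emph{J. SIAM Control} 1.
\item Kalman, R. E. (1965). Irreducible realizations and the degree of a rational matrix. \emph{J. Soc. Indust. Appl. Math.} 13.
\item Nguyen, D. (2019). A theorem of Kalman and minimal state-space realization of Vector Autoregressive Models. arXiv:1910.02546.
\item Qi, Y., M. Micha{\l}ek and L.-H. Lim (2020). Complex best $r$-term approximations almost always exist in finite dimensions. \emph{Appl. Comput. Harmon. Anal.} 49. arXiv:1711.11269.
\item Shayman, M. A. (1982). On the variety of invariant subspaces of a finite-dimensional linear operator. \emph{Trans. Amer. Math. Soc.} 274.
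\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Velu, R. P., G. C. Reinsel and D. W. Wichern (1986). Reduced rank models for multiple time series. \emph{Biometrika} 73.
\end{list}
\end{document}
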